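# Sample-based Optimal Transport by Local Assignments: Consistency and Sharp Rates for Convex Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration of Kuang and Tabak composes optimal maps along a chain of interpolants and then straightens the resulting trajectories. It can stop far from the optimum. Here it is studied on two independent samples of size $N$, with any fixed number of links, each solved as an assignment problem. Both distributions are assumed to have densities and finite second moments, and the source to be equivalent to Lebesgue measure on a convex set. It is shown that, almost surely, all the matchings at which the iteration can stop converge to the optimal plan as $N\to\infty$. Neither independence nor the condition on the source can be omitted. Suppose further that the convex set is bounded, the source density is bounded above and below, and the optimal map is Lipschitz with a strongly convex potential. Then the expected squared error of the worst stopping point is within a constant factor of that of the best of all $N!$ matchings, which is of order $N^{-2/d}$ in dimension $d\ge3$. For the companion barycenter iteration with convex sources, every limit is an absolutely continuous solution of the barycenter's fixed point equation.

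## 1 Introduction

Given probability measures $\mu$ and $\nu$ on $\mathbb R^d$ with finite second moments, the quadratic optimal transport problem is

$$W_2^2(\mu,\nu)=\min_{\gamma}\int|x-y|^2\,d\gamma(x,y),\tag{1.1}$$

where $\gamma$ ranges over the plans with marginals $\mu$ and $\nu$. When $\mu$ has a density, the minimizer is unique, and it is the only plan induced by the gradient $T$ of a convex function [6].

In data analysis one sees only samples of $\mu$ and $\nu$. The optimal assignment between two samples of size $N$ then serves as an estimator of $T$. For regular problems and $d\ge3$ its squared error decays like $N^{-2/d}$ [9, 16], and over Lipschitz maps no estimator achieves a better exponent [13]. The proofs of these upper bounds use the global optimality of the assignment.

Kuang and Tabak [14] proposed to solve only local problems. Their iteration places a chain of interpolants between the source and the target, and solves the transport problem on each link. It composes the solutions, replaces each trajectory by a straight segment, and repeats. This is Birkhoff's curve shortening in Wasserstein space. The basic question is whether it finds the optimal map.

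Theorems 2.4 and 2.11 of [14] assert that it always does. However, the underlying argument deduces that a function is constant from the vanishing of its gradient on a possibly disconnected set. The conclusion fails already for two links (see [3] and Example 2.3 below). Composing optimal maps imposes no restriction by itself, since on a closed manifold every diffeomorphism isotopic to the identity is such a composition [1].

Known sufficient conditions for a fixed point to be optimal involve the support and regularity of the unknown interpolants. This is so for two links [20], and also for rectified flow with gradient velocities [15, 12], a continuous-time relative of the iteration. A minibatch variant of the latter is studied in [7]. Such conditions cannot hold on sample sets, where every interpolant is finite.

In this article we show that the iteration nevertheless works on samples, and that their randomness is the reason. We use the iteration of [14] unchanged, with any fixed time grid and any initialization. The samples are independent and of equal size, and each link is solved as an assignment problem. The results are as follows.

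1. If both measures have densities and the source is equivalent to Lebesgue measure on a convex set, then all possible outputs converge to the optimal plan (Theorem 3.3). The target may be disconnected and the optimal map discontinuous.
2. Under the standard regularity assumptions of map estimation, the worst possible output is as accurate, in expectation and up to a constant, as the best matching chosen with knowledge of $T$ (Theorem 4.1). Polynomially many iterations suffice. Exact optimality, in contrast, can fail with probability tending to one (Proposition 4.3).
3. For several sources as in item 1, the composite barycenter iteration has only absolutely continuous limits, and these solve the fixed point equation of the barycenter (Theorem 3.4).

The first two results cannot follow from the closeness of the empirical measures to $\mu$ and $\nu$. There are dependent samples, each i.i.d. uniform on a ball, on which the iteration stops at a reflection. The trajectories then focus onto a hyperplane exactly at a grid time, so that no single link sees them cross.

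We prove that focusing is the only obstruction for a convex source, and that independent samples cannot focus. The second fact comes from a multidimensional version of Hammersley's first moment bound for increasing subsequences [11]. The sharp rate comes from applying both facts at every scale down to the spacing of the data. That step borrows the compactness method of large-scale regularity theory [5]. For large-scale regularity of globally optimal plans, see [10].

Section 2 sets up the iteration and isolates the obstruction. Section 3 proves consistency, and Section 4 proves the rate. Section 5 lists what remains open.

## 2 The iteration and its stationary matchings

### 2.1 The algorithm on sample sets

Throughout, $d\ge2$ and the grid $0=t_0<t_1<\dots<t_K=1$ is fixed. We put $s_k=(t_{k-1}+t_k)/2$. The trajectory of a pair $(x,y)$ is

$$x(t)=(1-t)x+ty .$$

For a measure $\gamma$ on pairs, $\gamma_t$ is its image under $(x,y)\mapsto x(t)$. We write $|A|$ for Lebesgue measure and $B_R$ for the ball of radius $R$ about the origin. Dyadic cubes are half-open.

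A *matching* of the sample sets $\{x_i\}_{i=1}^N$ and $\{y_i\}_{i=1}^N$ is a permutation $\sigma$. It has trajectories $x_i(t)=(1-t)x_i+ty_{\sigma(i)}$, and its plan and cost are

$$\gamma^\sigma=\frac1N\sum_i\delta_{(x_i,y_{\sigma(i)})},\qquad \operatorname{cost}(\sigma)=\frac1N\sum_i|x_i-y_{\sigma(i)}|^2 .$$

Put $\tau_N=N^{-12/d}$.

**Algorithm 1** Optimal transport by local assignments

(1) Choose any matching $\sigma$.

(2) For each $k$, find a permutation $\pi_k$ minimizing $\sum_i|x_i(t_{k-1})-x_{\pi_k(i)}(t_k)|^2$.

(3) Set $\sigma'=\sigma\circ\pi_K\circ\dots\circ\pi_1$.

(4) If $\operatorname{cost}(\sigma)-\operatorname{cost}(\sigma')\le\tau_N/N$, return $\sigma$. Otherwise replace $\sigma$ by $\sigma'$ and repeat from (2).

This is Algorithm 5 of [14] applied to empirical measures, with a stopping rule. It is also the sample-based Algorithm 7 of [14] with exact assignments in place of the feature-based local solver.

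**Definition 2.1** (Stationary matching)**.** A finite family of pairs $(a_i,b_i)$ is *$\tau$-optimal* if

$$\sum_i\langle a_i,\,b_{\pi(i)}-b_i\rangle\le\tau\quad\text{for every permutation }\pi .$$

A matching is *$\tau$-stationary* if the family $(x_i(t_{k-1}),x_i(t_k))_i$ is $\tau$-optimal for every $k$. When $\tau=0$ we say *optimal* and *stationary*. The set of $\tau_N$-stationary matchings is denoted by $\mathcal S_N$.

Every subfamily of a $\tau$-optimal family is $\tau$-optimal.

**Lemma 2.2.**

*(I) Steps (2) and (3) do not increase the cost. The set $\mathcal S_N$ contains every fixed point of these steps, every matching of least cost, and every output of Algorithm 1. Started from $\sigma_0$, the algorithm stops within $1+N^{1+12/d}\operatorname{cost}(\sigma_0)$ iterations.*

*(II) If $\sigma$ is $\tau$-stationary, there is a convex $\Phi:\mathbb R^d\to\mathbb R$ such that, for all $i,j,k$ and all $p\in\mathbb R^d$,*

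$$\Phi(p)\ge\Phi(x_i)+\langle x_i(t_1),p-x_i\rangle-\tau,\tag{2.1}$$

$$\langle x_i(t_{k-1})-x_j(t_{k-1}),\;x_i(t_k)-x_j(t_k)\rangle\ge-\tau.\tag{2.2}$$

*Proof.* With $h_k=t_k-t_{k-1}$, we have

$$N\operatorname{cost}(\sigma)=\sum_k h_k^{-1}\sum_i|x_i(t_k)-x_i(t_{k-1})|^2 .$$

Let $\theta_k\ge0$ be the least number for which link $k$ is $\theta_k$-optimal. Step (2) lowers the $k$th inner sum by $2\theta_k$. The Cauchy–Schwarz inequality along each broken trajectory gives

$$N\operatorname{cost}(\sigma')\le N\operatorname{cost}(\sigma)-2\sum_k\theta_k/h_k ,$$

and (I) follows.

Inequality (2.2) is Definition 2.1 for a transposition. By linear programming duality there are numbers $\psi_j$ such that, with $\Phi(p)=\max_j(\langle p,x_j(t_1)\rangle-\psi_j)$,

$$\sum_i\big[\Phi(x_i)+\psi_i-\langle x_i,x_i(t_1)\rangle\big]=\theta_1\le\tau .$$

Each summand is nonnegative, hence at most $\tau$. This gives (2.1). □

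To any convex $\Phi$ we associate

$$\phi(p)=\frac{\Phi(p)}{t_1}-\frac\kappa2|p|^2,\qquad\kappa=\frac{1-t_1}{t_1}.\tag{2.3}$$

In terms of $\phi$, inequality (2.1) reads

$$\phi(p)\ge\phi(x_i)+\langle y_{\sigma(i)},p-x_i\rangle-\frac\kappa2|p-x_i|^2-\frac{\tau}{t_1}.\tag{2.4}$$

Without its last two terms, (2.4) would imply that $\sigma$ has least cost. Our task is to remove the quadratic term.

### 2.2 Three ways to stop far from the optimum

The first two examples are adapted from [3, 12].

**Example 2.3** (Separated clusters)**.** Let $K=2$ and $t_1=1/2$. Take unit vectors $u,v$ with $-1<\langle u,v\rangle<0$. Let $\mu$ be uniform on two small balls about $\pm u$, and $\nu$ on two small balls about $\pm v$. A pair has one of four types $(\pm u,\pm v)$, and its midpoint $b$ records the type in the signs of $\langle b,u\rangle$ and $\langle b,v\rangle$.

Suppose an assignment on the first link sends a source near $u$ to a midpoint with $\langle b,u\rangle<0$. By counting, it also sends a source near $-u$ to a midpoint with $\langle b,u\rangle>0$. Exchanging the two lowers its cost. The same argument applies to the second link. Hence the iteration never changes the number of pairs of each type, although the optimal plan uses only the types $(u,-v)$ and $(-u,v)$.

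**Example 2.4** (Dependent samples)**.** Let $\mu=\nu$ be uniform on $B_1$, and let $1/2$ be a grid time. Write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. Draw the $x_i$ independently and put $y_i=(x_i',-x_i'')$. For the identity matching, a link $[s,t]$ and a permutation $\pi\ne\mathrm{id}$, the sum in Definition 2.1 equals

$$-\frac12\sum_i\Big(|x'_{\pi(i)}-x_i'|^2+(1-2s)(1-2t)\,|x''_{\pi(i)}-x_i''|^2\Big).$$

This is almost surely negative, because $(1-2s)(1-2t)\ge0$. So the reflection is a fixed point, and all of its local problems have unique solutions. Its cost tends to $4/(d+2)$, while $W_2(\mu,\nu)=0$.

**Example 2.5** (Too many links)**.** For fixed samples in general position, no two trajectories of any matching collide. If the grid is fine enough, each point moves during one link by less than half its distance to the other points. Every matching is then stationary. Thus the estimates below must depend on the grid.

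### 2.3 A local-to-global criterion

The next proposition shows that, for a convex source, the focusing seen in Example 2.4 is the only obstruction.

**Proposition 2.6.** *Let $D\subset\mathbb R^d$ be open and convex, let $\Phi:D\to\mathbb R$ be convex, and let $\gamma$ be a finite measure on pairs. Assume that*

*(a) $\gamma_0(E)>0$ for every Borel set $E\subset D$ with $|E|>0$;*

*(b) $x(t_1)\in\partial\Phi(x)$ whenever $(x,y)\in\operatorname{supp}\gamma$ and $x\in D$;*

*(c) any two pairs in $\operatorname{supp}\gamma$ satisfy (2.2) with $\tau=0$;*

*(d) $\gamma_{t_1},\dots,\gamma_{t_{K-1}}$ are absolutely continuous.*

*Then the function $\phi$ of (2.3) is convex on $D$.*

*Proof.* Let $P$ be the projection of $\operatorname{supp}\gamma$ on the first factor. By (a), $P$ contains almost every point of $D$. We use Alexandrov's theorem in the following form [19, Theorem 14.25]: at almost every point, the subdifferential of a convex function is a single point and has a first order expansion with a symmetric matrix. By (b), for almost every $p\in P\cap D$ there is therefore a symmetric matrix $H(p)$ with

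$$y=\nabla\phi(p)+H(p)(x-p)+o(|x-p|)\qquad\text{for }(x,y)\in\operatorname{supp}\gamma .\tag{2.5}$$

Let $\lambda$ be an eigenvalue of $H(p)$ with unit eigenvector $e$. Let $x\to p$ within $P$ in such a way that $(x-p)/|x-p|\to e$. Then (c) gives

$$(1-t_{k-1}+t_{k-1}\lambda)(1-t_k+t_k\lambda)\ge0\qquad\text{for every }k .$$

If $\lambda<0$, the function $1-t+t\lambda$ changes sign at a point of $(0,1)$, and that point must be a grid time. So either $H(p)\ge0$, or $(1-t_k)I+t_kH(p)$ is singular for some $1\le k\le K-1$.

Suppose that the second alternative holds, for one $k$, on a compact set $E$ with $|E|>0$. By (2.5), the map $X(p)=(1-t_k)p+t_k\nabla\phi(p)$ is differentiable along $E$ with singular derivative. The area formula, applied on countably many pieces where $X$ is Lipschitz, gives $|X(E)|=0$. But $\gamma_{t_k}(X(E))\ge\gamma_0(E)>0$, contradicting (d).

Hence $H\ge0$ almost everywhere. The distributional Hessian of $\phi$ has absolutely continuous part $H$. Its singular part is that of $\Phi/t_1$, which is nonnegative. Since $D$ is convex, $\phi$ is convex. □

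## 3 Consistency on independent samples

From now on $x_1,x_2,\dots$ have law $\mu=f\,dx$, the points $y_1,y_2,\dots$ have law $\nu=g\,dy$, and all of them are independent.

### 3.1 Independent samples do not focus

An *$L$-family* is a set of pairs $(x_i,y_j)$ with $i,j\le N$, $f(x_i)\le L$ and $g(y_j)\le L$, in which no sample point is used twice. We call it *optimal between times $s$ and $t$* if its pairs $(x(s),x(t))$ form an optimal family.

**Lemma 3.1.**

*(I) Let $0\le s<t\le1$, let $A,B$ be Borel sets of finite positive measure, and put*

$$\Lambda=e^2L\,(t-s)^{-d/2}\,N\sqrt{|A|\,|B|}.$$

*With probability at least $1-e^{-2\Lambda}$, the following holds. Every $L$-family that is optimal between $s$ and $t$, and whose members all satisfy $x(s)\in A$ and $x(t)\in B$, has fewer than $\Lambda$ members.*

*(II) With probability at least $1-C_LN^{-2}$, every $L$-family contained in a matching of $\mathcal S_N$ is optimal between $s_k$ and $t_k$ for every $k$.*

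Before the proof, we comment on (I). There are $N!$ matchings, which seems too many for a union bound. But each of them is optimal on a given link with probability about $1/N!$, and the two factorials cancel. Only a volume factor remains, and it is small if the trajectories focus.

*Proof.* (I) Put $n=\lceil\Lambda\rceil$. Since optimality passes to subfamilies, it suffices to exclude families with exactly $n$ members. Their indices can be chosen in at most $N^{2n}/n!$ ways. Fix one choice.

The map $(x,y)\mapsto(x(s),x(t))$ has Jacobian $(t-s)^d$. So, on the event that the chosen pairs form an $L$-family, their $2n$ positions at times $s$ and $t$ have joint density at most $(L^2(t-s)^{-d})^n$.

Almost every configuration in $A^n\times B^n$ has exactly one optimal assignment, since ties lie in the zero sets of nonzero polynomials. Permuting the points in $B$ preserves volume. Hence the identity is optimal on a set of volume $|A|^n|B|^n/n!$.

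The probability that some choice succeeds is therefore at most

$$\frac{\big(N^2L^2(t-s)^{-d}|A||B|\big)^n}{(n!)^2}\le\Big(\frac{\Lambda}{en}\Big)^{2n}\le e^{-2\Lambda},$$

where we used $n!\ge(n/e)^n$.

(II) Fix two pairs with no common point, and condition on all of their points but one target. The probability that they form an $L$-family and lie within $\sqrt{\tau_N}$ of each other at time $t_k$ is at most $L|B_1|t_k^{-d}N^{-6}$. There are at most $KN^4$ such events. Suppose that none occurs.

Take an $L$-family in a matching of $\mathcal S_N$, and write $a_i=x_i(t_{k-1})$, $b_i=x_i(t_k)$. A permutation $\pi\ne\mathrm{id}$ of the family moves at least two indices, so

$$\sum_i\langle a_i+b_i,\,b_{\pi(i)}-b_i\rangle\le\tau_N-\frac12\sum_i|b_{\pi(i)}-b_i|^2\le0 .$$

Since $a_i+b_i=2x_i(s_k)$, this is the claim. □

**Lemma 3.2.** *Let finite measures $\gamma^n$ converge weakly to $\gamma$. Suppose that, for all finite unions $A,B$ of dyadic cubes,*

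$$\limsup_n\gamma^n\{x(s)\in A,\ x(t)\in B\}\le M\sqrt{|A||B|}+\varepsilon .$$

*Then $\gamma_t(Z)\le\varepsilon$ for every Borel set $Z$ with $|Z|=0$.*

*Proof.* We may take $Z$ compact. It then lies in the interior of admissible sets $B$ of arbitrarily small volume. The mass of an open set is lower semicontinuous under weak convergence, so $\gamma\{x(s)\in\operatorname{int}A,\ x(t)\in Z\}\le\varepsilon$. Now let $A$ increase to $\mathbb R^d$. □

### 3.2 The optimal transport problem

We call $\mu$ a *convex source* if its density is positive almost everywhere on an open convex set $\Omega$, possibly unbounded, and vanishes outside $\Omega$. Nondegenerate Gaussian mixtures are examples.

**Theorem 3.3** (Consistency)**.** *Let $\mu$ and $\nu$ be absolutely continuous with finite second moments, and let $\mu$ be a convex source. Let $\gamma^*$ be the optimal plan. Then, almost surely,*

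$$\lim_{N\to\infty}\ \max_{\sigma\in\mathcal S_N}W_2(\gamma^\sigma,\gamma^*)=0 .$$

*In particular, the cost and the interpolants returned by Algorithm 1 converge to $W_2^2(\mu,\nu)$ and to the McCann interpolants $\gamma^*_t$, uniformly over all initializations.*

*Proof.* Put $\varepsilon_L=\mu\{f>L\}+\nu\{g>L\}$, which tends to $0$ as $L\to\infty$. By the law of large numbers, Lemma 3.1 and the Borel–Cantelli lemma, the following hold almost surely.

- The two empirical measures converge to $\mu$ and $\nu$ in $W_2$.
- For every integer $L$, every $k$, and all finite unions $A,B$ of dyadic cubes,

$$\limsup_N\max_{\sigma\in\mathcal S_N}\gamma^\sigma\{x(s_k)\in A,\ x(t_k)\in B\}\le C_L\sqrt{|A||B|}+\varepsilon_L .\tag{3.1}$$

Fix such an outcome, and take any $\sigma_N\in\mathcal S_N$. Since their marginals converge in $W_2$, the plans $\gamma^{\sigma_N}$ are relatively compact in $W_2$. Let $\gamma$ be a limit point. It has marginals $\mu$ and $\nu$, and we must show that $\gamma=\gamma^*$.

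We check the hypotheses of Proposition 2.6 with $D=\Omega$. Condition (a) is the assumption on $\mu$. Condition (d) follows from (3.1) and Lemma 3.2 on letting $L\to\infty$.

Finitely many points of $\operatorname{supp}\gamma$ are limits of pairs of $\sigma_N$, and $\tau_N\to0$. Hence, for each $k$, the image of $\operatorname{supp}\gamma$ under $(x,y)\mapsto(x(t_{k-1}),x(t_k))$ is cyclically monotone. This gives (c). A cyclically monotone set lies in the subdifferential of a proper convex function [18, Theorem 24.8]. Let $\Phi$ be this function for $k=1$. It is finite on a dense subset of $\Omega$, hence on $\Omega$. This gives (b).

So $\phi$ is convex. By (b), $y=\nabla\phi(x)$ for $\gamma$-almost every pair. Therefore $\gamma=\gamma^*$. □

### 3.3 The barycenter problem

Consider $J\ge2$ independent samples of size $N$ from $\mu_1,\dots,\mu_J$, and positive weights $w_a$ with sum one. A *grouping* splits the sample points into $N$ tuples $(x_i^1,\dots,x_i^J)$. It has centers and cost

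$$b_i=\sum_aw_ax_i^a,\qquad \sum_{a,i}w_a|x_i^a-b_i|^2 .$$

The composite barycenter algorithm of [14] takes the following form. For $K=1$ it is the free-support iteration of [8], with equal masses.

**Algorithm 2** Barycenters by local assignments

(1) Choose any grouping.

(2) For each $a$, apply steps (2) and (3) of Algorithm 1 to the matching $x_i^a\mapsto b_i$.

(3) Group together the points that are now matched to the same center, and recompute the centers.

(4) If the cost has decreased, repeat from (2). Otherwise return the previous grouping.

The algorithm stops because there are finitely many groupings. By the proof of Lemma 2.2, each of the $J$ matchings $x_i^a\mapsto b_i$ of the output is stationary.

**Theorem 3.4.** *Let $\mu_1,\dots,\mu_J$ be convex sources with finite second moments. Almost surely, for every sequence of outputs of Algorithm 2, the measures $\frac1N\sum_i\delta_{b_i}$ are relatively compact in $W_2$. Each limit $\rho$ is absolutely continuous and satisfies*

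$$\sum_aw_aT_a=\mathrm{id}\quad\rho\text{-almost everywhere},\tag{3.2}$$

*where $T_a$ is the optimal map from $\rho$ to $\mu_a$. If $J=2$, or if (3.2) has only one absolutely continuous solution with finite second moment, the sequence converges to the barycenter.*

*Proof.* Compactness follows as before. Let $\gamma$ be a limit of the empirical laws of the tuples, and put $x^a(t)=(1-t)x^a+tb$. We claim that $x^a(t_k)$ has an absolutely continuous law under $\gamma$ for all $a$ and all $1\le k\le K$.

By symmetry take $a=1$. Use the linear coordinates

$$z^1=x^1(t_{k-1}),\qquad z^2=x^1(t_k),\qquad z^a=x^a(t_{K-1})\quad(3\le a\le J).$$

They are invertible: $z^1,z^2$ determine $x^1$ and $b$, then $z^a$ determines $x^a$ for $a\ge3$, and finally $b$ determines $x^2$.

Among any $n$ tuples of an output, the family $(z^1,z^2)$ is optimal, and so is $(z^a,b)$ for each $a\ge3$. Require also that $z^2\in B$ and that the other coordinates lie in $A$. Integrating first over $z^3,\dots,z^J$, the symmetry argument of Lemma 3.1 shows that these configurations have volume $(|A|^{J-1}|B|)^n/(n!)^{J-1}$. The indices can be chosen in at most $N^{Jn}/n!$ ways.

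Restrict to sample points at which the densities are at most $L$. The probability that $n$ such tuples exist is then at most

$$\big(C_LN^J|A|^{J-1}|B|\big)^n/(n!)^J .$$

This is exponentially small in $N$ when $n$ is a large enough multiple of $N(|A|^{J-1}|B|)^{1/J}$. The claim now follows from the Borel–Cantelli lemma as in (3.1) and Lemma 3.2: let $|B|\to0$, then $A\uparrow\mathbb R^d$, then $L\to\infty$.

The case $k=K$ shows that the law $\rho$ of $b$ is absolutely continuous. As in Theorem 3.3, Proposition 2.6 shows that each $(x^a,b)$ is an optimal plan. Hence $x^a=T_a(b)$ almost surely, which gives (3.2).

The barycenter is an absolutely continuous solution of (3.2) [2, 3]. This settles the case of a unique solution. For $J=2$, the two chains join into one stationary matching for the grid $\{w_2t_k\}\cup\{1-w_1t_k\}$, and Theorem 3.3 applies. □

## 4 The rate of convergence

### 4.1 The worst stationary matching against the best matching

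In this section we make the assumptions that are standard in map estimation [13, 16]:

- $\Omega$ is bounded, open and convex, $1/L\le f\le L$ on $\Omega$, and $f=0$ outside $\Omega$;
- $\nu=T_\sharp\mu$, where $T$ is $\beta$-Lipschitz and is the gradient of an $\alpha$-strongly convex function on $\Omega$, with $\alpha>0$.

Then $g\le L\alpha^{-d}$, and we enlarge $L$ so that $g\le L$. Constants depend only on $d$, the grid, $\Omega$, $L$, $\alpha$, $\beta$, and any parameter shown as a subscript. Define

$$\operatorname{err}(\sigma)=\frac1N\sum_i|y_{\sigma(i)}-T(x_i)|^2,\qquad \operatorname{err}_*=\min_{\sigma}\operatorname{err}(\sigma),$$

where the minimum runs over all $N!$ matchings.

**Theorem 4.1** (Sharp rate)**.** *Under these assumptions, the following hold for all $N$.*

*(I)* $\displaystyle\ \mathbb E\max_{\sigma\in\mathcal S_N}\operatorname{err}(\sigma)\le C\,\mathbb E\operatorname{err}_*$.

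*(II) For every $\eta>0$,*

$$\mathbb E\Big[\max_{\sigma\in\mathcal S_N}\operatorname{cost}(\sigma)-\min_\sigma\operatorname{cost}(\sigma)\Big]\le\eta\,\mathbb E\operatorname{err}_*+C_\eta N^{-2/d}.$$

*(III) $\mathbb E\operatorname{err}_*\ge N^{-2/d}/C$. If $d\ge3$, also $\mathbb E\operatorname{err}_*\le CN^{-2/d}$.*

Part (III) is a standard fact about random matching and is included to identify the rate.

The proof of (I) and (II) repeats the argument of Theorem 3.3 inside small balls. The argument works in any ball where the samples are typical and the error is no larger than the radius. There it replaces the constant $\kappa$ in (2.4) by an arbitrarily small one, which the strong convexity absorbs. The remaining balls are either rare or controlled by the error itself.

### 4.2 Approximate convexity at one scale

Let $\mathcal U_m$ be the finite collection of nonempty unions of dyadic cubes of side $2^{-m}$ contained in $[-m,m)^d$. The following lemma is deterministic.

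**Lemma 4.2.** *For every $M\ge1$ and $\eta>0$ there is an integer $m$ with the following property. Let $D\subset B_1$ be an open convex set containing a ball of radius $1/M$. Let $\gamma=\frac1n\sum_i\delta_{(x_i,y_i)}$ be a finite sum with $x_i\in D$ and $n>0$, and let $\Phi:\mathbb R^d\to\mathbb R$ be convex. Assume that*

*(i) $\int(1+|y|^2)\,d\gamma\le M$;*

*(ii) $\gamma_0(Q)\ge|Q|/M$ for every dyadic cube $Q\subset D$ of side $2^{-m}$;*

*(iii) $\gamma\{x(s_k)\in A,\ x(t_k)\in B\}\le M\sqrt{|A||B|}$ for all $k$ and all $A,B\in\mathcal U_m$;*

*(iv) inequalities (2.1) and (2.2) hold with $\tau=1/m$.*

*Then, for every $i$ with $|y_i|\le M$ and every $p\in D$,*

$$\phi(p)\ge\phi(x_i)+\langle y_i,p-x_i\rangle-\eta .$$

*Proof.* Suppose not. For each $m$ take a counterexample $D_m,\gamma^m,\Phi_m$, and let $\phi_m$ be given by (2.3). It comes with an atom $(x^m,y^m)$ of $\gamma^m$ and a point $p^m\in D_m$ such that $|y^m|\le M$ and

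$$\phi_m(p^m)<\phi_m(x^m)+\langle y^m,p^m-x^m\rangle-\eta .\tag{4.1}$$

Along a subsequence, $\overline{D_m}$ converges in the Hausdorff distance to a convex body with nonempty interior $D$. Every compact subset of $D$ is then eventually contained in $D_m$. By (i) we may also assume that $\gamma^m\to\gamma$ weakly, and that $(x^m,y^m,p^m)\to(\bar x,\bar y,\bar p)$.

*Step 1: the $\Phi_m$ are locally uniformly Lipschitz in $D$.* Let $D'$ be a compact set whose closed $2\delta$-neighborhood lies in $D$. Fix $q$ such that dyadic cubes of side $2^{-q}$ have diameter less than $\delta/2$. For large $m$, conditions (i) and (ii) show that each such cube in this neighborhood contains a point $x_i$ with $|y_i|^2\le M^22^{qd}$.

Let $z\in D'$ and $0\ne\xi\in\partial\Phi_m(z)$. Choose such a point $x_i$ in the cube containing $z+\delta\xi/|\xi|$. By (2.1),

$$\tfrac\delta2|\xi|\le\langle\xi,x_i-z\rangle\le\Phi_m(x_i)-\Phi_m(z)\le\langle x_i(t_1),x_i-z\rangle+\tfrac1m .$$

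So $|\xi|$ is bounded independently of $m$. After adding constants and passing to a subsequence, $\Phi_m\to\Phi$ locally uniformly in $D$.

*Step 2: the limit $\phi$ is convex.* By (ii), $\gamma_0$ dominates $1/M$ times Lebesgue measure on $D$. Conditions (b) and (c) of Proposition 2.6 are the limits of (iv). Condition (d) follows from (iii) and Lemma 3.2 with $\varepsilon=0$. So the proposition applies.

*Step 3: passage to the boundary.* Extend $\Phi$ and $\phi$ to $\overline D$ by their limits along segments issuing from an interior point. This is the lower semicontinuous convex extension [18, Theorem 7.5]. If $z^m\to z\in\overline D$, then

$$\liminf_m\phi_m(z^m)\ge\phi(z).\tag{4.2}$$

To see this, take $o\in D$ and $0<\theta<1$. In the inequality $\Phi_m((1-\theta)o+\theta z^m)\le(1-\theta)\Phi_m(o)+\theta\Phi_m(z^m)$, let $m\to\infty$ and then $\theta\to1$.

On the other hand, (2.4) gives, for $z\in D$,

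$$\phi(z)\ge\limsup_m\phi_m(x^m)+\langle\bar y,z-\bar x\rangle-\frac\kappa2|z-\bar x|^2 .$$

In particular the upper limit is finite. Let $z\to\bar x$ along a segment and compare with (4.2). This shows that $\phi_m(x^m)\to\phi(\bar x)$.

Since $\phi$ is convex, its difference quotients from $\bar x$ are monotone, so the quadratic term in the last display can be dropped. Thus

$$\phi(z)\ge\phi(\bar x)+\langle\bar y,z-\bar x\rangle\qquad\text{on }\overline D .$$

But (4.1) and (4.2) give $\phi(\bar p)\le\phi(\bar x)+\langle\bar y,\bar p-\bar x\rangle-\eta$, a contradiction. □

### 4.3 Proof of Theorem 4.1

Put $r=N^{-1/d}$ and $\ell_0=1+2(1+\beta)\operatorname{diam}\Omega$. A *scale* is a number $\ell=2^{-q}\ell_0\ge r$ with $q\in\{0,1,2,\dots\}$. For each scale fix a maximal $\ell/2$-separated subset of $\Omega$. It has at most $C\ell^{-d}$ points $z$, and we consider only the balls $B(z,\ell)$ obtained in this way.

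In such a ball we use the coordinates

$$\hat x=\frac{x-z}{\ell},\qquad\hat y=\frac{y-T(z)}{\ell},\qquad\text{and put}\quad D=B_1\cap\frac{\Omega-z}{\ell},\quad n=N\ell^d\ge1 .$$

Since $\Omega$ is convex and $\ell\le\ell_0$, the set $D$ contains a ball of radius $1/C$.

*Step 1: good balls.* Given $m$, call a ball *good* if the following hold, and *bad* otherwise.

- (G1) The ball $B(z,3\ell)$ contains at most $2L|B_3|n$ of the points $x_i$.
- (G2) Every dyadic cube $Q\subset D$ of side $2^{-m}$ contains at least $n|Q|/(2L)$ of the points $\hat x_i$.
- (G3) For all $k$ and all $A,B\in\mathcal U_m$, every $L$-family that is optimal between $s_k$ and $t_k$, and satisfies $\hat x(s_k)\in A$ and $\hat x(t_k)\in B$, has at most $e^2L(t_k-s_k)^{-d/2}n\sqrt{|A||B|}$ members.

These conditions involve only the samples, and their number is bounded in terms of $m$. By binomial tail bounds and Lemma 3.1(I), a ball is bad with probability at most $C_me^{-c_mn}$. Define

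$$\Xi=\frac1N\sum_{\text{bad balls}}\ell^2\,\#\{i:x_i\in B(z,\ell)\}.$$

The number of points in a ball has second moment at most $Cn^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,\Xi\le C_m\sum_{\text{scales }\ell}\ell^2e^{-c_m(\ell/r)^d/2}\le C_m'r^2 .\tag{4.3}$$

Let $G$ be the event that the conclusion of Lemma 3.1(II) holds and all balls of scale $\ell_0$ are good. Its complement has probability at most $C_mN^{-2}$. All errors and cost differences are bounded by a constant. So it suffices to work on $G$, and to take $N$ so large that $\tau_N\le r^2/m$.

*Step 2: heavy balls.* Fix $\sigma\in\mathcal S_N$ and put $e_i=|y_{\sigma(i)}-T(x_i)|$, so that $e_i\le\ell_0$. Call a ball *heavy* if

$$\sum_{x_i\in B(z,\ell)}e_i^2>N\ell^{d+2}.$$

No ball of scale $\ell_0$ is heavy. For $1\le i\le N$, let $R_i$ be the largest scale of a bad or heavy ball containing $x_i$, with $R_i=0$ if there is none. Then $R_i\le\ell_0/2$.

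Apply Vitali's lemma to the balls that are both good and heavy. It selects disjoint ones $B(z_a,\ell_a)$ such that each good heavy ball lies in some $B(z_a,3\ell_a)$ and has scale at most $\ell_a$. By (G1) and heaviness,

$$\frac1N\sum_iR_i^2\le\Xi+C\sum_a\ell_a^{d+2}\le\Xi+C\operatorname{err}(\sigma).\tag{4.4}$$

The constant here does not depend on $m$.

*Step 3: improving (2.4).* Let $\Phi$ be given by Lemma 2.2(II). Consider a good ball that is not heavy. Take the rescaled pairs of $\sigma$ with $x_i\in B(z,\ell)$, and the convex function

$$\hat\Phi(p)=\ell^{-2}\big[\Phi(z+\ell p)-\ell\langle(1-t_1)z+t_1T(z),\,p\rangle\big].$$

The function associated with $\hat\Phi$ by (2.3) is $\ell^{-2}[\phi(z+\ell p)-\ell\langle T(z),p\rangle]$, up to an additive constant.

These data satisfy the hypotheses of Lemma 4.2, with a constant $M\ge1+\beta$ that does not depend on $m$:

- (i) follows from $|\hat y_{\sigma(i)}|\le\beta+e_i/\ell$, from (G1), and from the ball not being heavy;
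- (ii) is (G2);
- (iii) follows from (G3) and Lemma 3.1(II);
- (iv) holds because $\tau_N/\ell^2\le1/m$.

Given $\eta>0$, we now let $m$ be the integer that the lemma provides for $M$ and $\eta$.

Take any $i,j$, and let $\ell$ be the smallest scale that is at least $\max\{2|x_i-x_j|,\,e_i,\,2R_i,\,r\}$. Some center $z$ of this scale satisfies $|z-x_i|<\ell/2$. Then $B(z,\ell)$ contains both $x_i$ and $x_j$. Since $\ell>R_i$, this ball is good and not heavy. Moreover $|\hat y_{\sigma(i)}|\le\beta+1\le M$. Applying Lemma 4.2 and scaling back,

$$\phi(x_j)\ge\phi(x_i)+\langle y_{\sigma(i)},x_j-x_i\rangle-16\eta\big(|x_j-x_i|^2+e_i^2+R_i^2+r^2\big).\tag{4.5}$$

*Step 4: comparison with another matching.* Let $\tilde\sigma$ be any matching. Put $\pi=\tilde\sigma^{-1}\sigma$ and $S=\frac1N\sum_i|x_{\pi(i)}-x_i|^2$. Average (4.5) over $i$ with $j=\pi(i)$. The values of $\phi$ cancel, and (4.4) gives

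$$\frac{\operatorname{cost}(\sigma)-\operatorname{cost}(\tilde\sigma)}2=\frac1N\sum_i\langle y_{\sigma(i)},x_{\pi(i)}-x_i\rangle\le C\eta\big(S+\operatorname{err}(\sigma)+\Xi+r^2\big),\tag{4.6}$$

with $C$ independent of $\eta$.

For a lower bound we use the usual stability argument (compare [16]). Strong convexity gives

$$\frac1N\sum_i\langle T(x_{\pi(i)}),x_{\pi(i)}-x_i\rangle\ge\frac\alpha2S .$$

Also $\frac1N\sum_i|y_{\sigma(i)}-T(x_{\pi(i)})|^2=\operatorname{err}(\tilde\sigma)$. By Young's inequality, the middle term of (4.6) is thus at least $\frac\alpha4S-\frac1\alpha\operatorname{err}(\tilde\sigma)$. By the triangle inequality, $\operatorname{err}(\sigma)\le2\beta^2S+2\operatorname{err}(\tilde\sigma)$.

Insert these two bounds in (4.6). For all $\eta$ below a fixed constant $\eta_0$, the terms in $S$ on the right are absorbed, and

$$S+\operatorname{err}(\sigma)\le C\big(\operatorname{err}(\tilde\sigma)+\Xi+r^2\big),\tag{4.7}$$

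again with $C$ independent of $\eta$.

Choose $\tilde\sigma$ of least error. Then (4.3) and (4.7) give $\mathbb E\max_{\mathcal S_N}\operatorname{err}\le C(\mathbb E\operatorname{err}_*+r^2)$. Together with the lower bound in (III), this proves (I).

Next choose $\tilde\sigma$ of least cost. It belongs to $\mathcal S_N$, so the previous choice shows that $\operatorname{err}(\tilde\sigma)\le C(\operatorname{err}_*+\Xi+r^2)$. Now (4.6) and (4.7) give

$$\operatorname{cost}(\sigma)-\operatorname{cost}(\tilde\sigma)\le C\eta\,(\operatorname{err}_*+\Xi+r^2).$$

Taking expectations and renaming $\eta$ proves (II).

*Step 5: proof of (III).* Since $g\le L$, there is $c>0$ such that, with probability at least $1/2$, no $y_j$ lies within $cr$ of a given $T(x_i)$. This gives the lower bound.

Let $\mu_N$ be the empirical measure of the $x_i$. The points $T^{-1}(y_j)$ form a second sample from $\mu$, so $\mathbb E\operatorname{err}_*\le4\beta^2\,\mathbb EW_2^2(\mu_N,\mu)$. It remains to recall why

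$$\mathbb EW_2^2(\mu_N,\mu)\le CN^{-2/d}\qquad(d\ge3).\tag{4.8}$$

After a bi-Lipschitz change of variables, $\Omega$ is the unit cube. Let $\mu^q=\sum_Q\mu_N(Q)\,\mu(\cdot\,|Q)$, summed over the dyadic cubes of side $2^{-q}$. On each cube $Q$ we have $\mu^{q+1}=(1+\zeta)\mu^q$, where $\zeta$ has mean zero. The multinomial variance gives $\mathbb E\int_Q\zeta^2d\mu^q\le2^d/N$.

On each $Q$, combine Poincaré's inequality with the bound $W_2(\rho,\rho')\le2\|\rho'-\rho\|_{\dot H^{-1}(\rho)}$ of [17]. This gives $\mathbb EW_2^2(\mu^q,\mu^{q+1})\le C2^{q(d-2)}/N$. Sum the square roots up to the level where $2^{-q}\approx r$. At that level $W_2(\mu^q,\mu_N)\le Cr$, and (4.8) follows. □

### 4.4 Consequences

**Estimating the map.** Let $d\ge3$, and let $\sigma$ be an output of Algorithm 1. Let $\hat T$ be a least squares fit to the pairs $(x_i,y_{\sigma(i)})$ among $\beta$-Lipschitz maps. Since $T$ is a competitor, $\|\hat T-T\|_{L^2(\mu_N)}\le2\sqrt{\operatorname{err}(\sigma)}$. Replacing $\mu_N$ by $\mu$ adds at most $2\beta W_2(\mu_N,\mu)$. Hence

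$$\mathbb E\|\hat T-T\|_{L^2(\mu)}^2\le CN^{-2/d},$$

which attains the minimax exponent for Lipschitz optimal maps [13, 16].

**Interpolants.** We have $W_2(\gamma_t^\sigma,\gamma_t^*)\le\sqrt{\operatorname{err}(\sigma)}+(1+\beta)W_2(\mu_N,\mu)$. So for $d\ge3$ the interpolating sample sets estimate the barycenters of $\mu$ and $\nu$ at the same rate.

**The plane.** Let $\mu=\nu$ be uniform on the unit square. Then $\operatorname{err}=\operatorname{cost}$, and the least cost has expectation asymptotic to $\log N/(2\pi N)$ [4]. By part (II), the most expensive stationary matching has the same asymptotics, including the constant:

$$\mathbb E\max_{\sigma\in\mathcal S_N}\operatorname{cost}(\sigma)\sim\frac{\log N}{2\pi N}.$$

### 4.5 Exact optimality fails on typical samples

Theorem 4.1 cannot be strengthened to say that every stationary matching has least cost.

**Proposition 4.3.** *Under the assumptions of Section 4.1, let $\mu$ be uniform on $\Omega$, $K\ge2$ and $d\ge4$. With probability tending to one, some stationary matching does not have least cost.*

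*Proof.* Put $\delta=N^{-2/d}/\log N$. With probability tending to one, both samples are $\delta$-separated.

Consider a matching of least cost between two sets, a link $[s,t]$, and a permutation $\pi$. Expand the sum in Definition 2.1 and discard the two mixed terms, which are nonpositive. The sum is at most

$$-\tfrac12(1-s)(1-t)\sum_i|x_{\pi(i)}-x_i|^2-\tfrac12st\sum_i|y_{\sigma\pi(i)}-y_{\sigma(i)}|^2 .$$

Since $K\ge2$, one of the two coefficients is nonzero. For $\delta/2$-separated sets, the sum is therefore at most $-c\delta^2$ times the number of indices moved by $\pi$. Moving every $x_i$ by at most $\varepsilon$ changes it by at most $C\varepsilon$ times that number.

Take $\varepsilon=c'\delta^2$ with $c'$ small. Then a matching of least cost for any $\varepsilon$-perturbation of the $x_i$ is stationary for the original samples. The original least-cost matching is almost surely unique. So it suffices to show that, with high probability, some such perturbation makes it suboptimal.

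Condition on the $y_j$. Let $\mathcal C_\sigma\subset(\mathbb R^d)^N$ be the convex cone of source configurations for which $\sigma$ has least cost, and put

$$G_\sigma=\{x\in\Omega^N:\ x+B_\varepsilon^N\subset\mathcal C_\sigma\}.$$

By symmetry, $\mathcal C_\sigma\cap(\Omega+B_\varepsilon)^N$ has volume $|\Omega+B_\varepsilon|^N/N!$. If $G_\sigma$ is nonempty, the Brunn–Minkowski inequality in dimension $Nd$ gives

$$|G_\sigma|^{1/(Nd)}+|B_\varepsilon|^{1/d}\le|\Omega+B_\varepsilon|^{1/d}\,(N!)^{-1/(Nd)} .$$

Hence the union of the sets $G_\sigma$ has probability at most $(1+C\varepsilon-c\varepsilon N^{1/d})^{Nd}$. This tends to zero, because $\varepsilon N^{1+1/d}\to\infty$ when $d\ge4$. □

## 5 Conclusions and future work

Local optimality along a straight chain of interpolants does not imply global optimality, even for samples that are very close to a uniform measure on a ball. With a convex source and independent samples, the implication is restored in the limit. In the regular case it holds up to the sampling error that no matching can avoid.

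Several questions are left open.

- The grid is fixed, and the constants come from a compactness argument. Example 2.5 shows that $K$ cannot grow arbitrarily fast with $N$, but we do not know the largest admissible growth.
- The bound on the number of iterations is polynomial, far above the few iterations observed in [14]. We claim no computational gain over solving one global assignment.
- The links are solved exactly. Local solvers that match only a small family of feature functions are not covered.
- For three or more measures, Theorem 3.4 identifies the limits as solutions of (3.2). It does not decide which solution is reached when there are several.
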